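\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exam}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\oW}{\overline{W}}
\newcommand{\oT}{\overline{T}}
\newcommand{\oG}{\overline{G}}
\newcommand{\oa}{\overline{a}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The stochastic queue core of a tree with the exact delay:\\ optimal running time at every accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server moves along a path of a tree and serves Poisson demands in order of arrival. A stochastic queue core is a path that minimizes the cost of construction, access and response. The problem has so far been studied through the $M/G/1$ formula, which does not give the delay of this server because consecutive trips are dependent. In this paper the problem is solved with the exact delay. On a tree with $n$ vertices, a $(1+\eps)$-optimal core is found in $\tO(n+\min\{n^2,1/\eps\})$ time. Under the Orthogonal Vectors Conjecture this is optimal, up to factors $n^{o(1)}$, for every accuracy $\eps=n^{-\gamma}$. A near-linear approximation scheme is also given for the queue $l$-core.
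\end{abstract}

\section{Introduction}
A core of a tree is a path whose total weighted distance to the vertices is least. Morgan and Slater \cite{MS80} found it in linear time. Alstrup et al.\ \cite{ALST97} and Becker et al.\ \cite{BCLSS02} gave near-linear algorithms for cores of length at most $l$.

Berman et al.\ \cite{BLC85} studied the location of a mobile server under congestion, and Chiu et al.\ \cite{CBL85} treated the case of a tree. Their server returns home after every call. Its service times are therefore independent, and the system is an $M/G/1$ queue.

Zaferanieh and Fathali \cite{ZF17} joined the two subjects in the Stochastic Queue Core ($SQC$) problem. Each client goes to the nearest point of a path, and the server moves along the path from one client to the next. They proposed an algorithm with running time $O(n^2l+n^2\log^2n)$ for paths of length $l$, and later a polynomial algorithm that also chooses the length \cite{FZ25}. Moshtagh et al.\ \cite{MFSM19} added state-dependent queues on the edges.

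These papers take the delay of the server from an $M/G/1$ or $M/M/1$ formula. However, one trip of the server ends where the next begins, so the service times are dependent. Example \ref{ex} shows that the formula of \cite{ZF17} can underestimate the delay by a factor close to four, and can select a path that costs three times the optimum. Queues with this kind of dependence were analyzed by Coffman and Hofri \cite{CH78} as models of disks, and they belong to the matrix-analytic theory of Neuts \cite{N89}. Those methods evaluate one given path by solving a transcendental problem with one phase per vertex. We know of no earlier work that optimizes the exact delay over the paths of a tree.

In this paper, the complexity of the $SQC$ problem with the exact delay is determined. A $(1+\eps)$-optimal path is found deterministically in time
$$\tO\big(n+\min\{n^2,1/\eps\}\big)$$
(Theorem \ref{main}), and a matching conditional lower bound is proved (Theorem \ref{lower}). For $\eps=n^{-\gamma}$ the optimal exponent of $n$ is thus $1$ if $\gamma\le1$, is $\gamma$ if $1\le\gamma\le2$, and is $2$ if $\gamma\ge2$. Under a length constraint the time is $\tO(\min\{n^2,n/\eps^5\})$ (Theorem \ref{lcore}). No bound on the load, other than stability, is assumed.

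Both bounds come from the way the two ends of a path interact through the queue. The interaction is \emph{small}: it is at most proportional to the product of the demands at the two ends. This permits optimization on a sparse grid in the sense of Smolyak \cite{S63,BG04}. The interaction also has \emph{unbounded rank}, so it can encode inner products. Hardness then follows with the help of a dimension reduction of Williams \cite{W18}.

The model is stated in Section 2, and properties of the exact delay are proved in Section 3. Section 4 shows how to evaluate any path in polylogarithmic time. The algorithms for the core and the $l$-core are given in Sections 5 and 6, and the lower bound in Section 7.

\section{Problem formulation}
Let $T=(V,E)$ be a tree with $n$ vertices. Each vertex $v$ emits an independent Poisson stream of demands, with a fixed non-travel service time $G_v\ge0$. Units are chosen so that the total arrival rate, the speed and the price of time are all $1$. The rates $w_v\ge0$ then sum to $1$, and the edge lengths $\ell_e\ge0$ are travel times. Table \ref{terms} lists the notation. Expectations of functions of one or two vertices refer to independent vertices with law $w$. We assume $\oG<1$.

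\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
$\chi_e(u,v)$ & $1$ if the edge $e$ separates $u$ from $v$, and $0$ otherwise\\
$w_e$ & weight of one side of $e$ (the side is specified when it matters)\\
$a_e(v)=\sum_uw_u\chi_e(u,v)$ & probability that a trip from $v$ crosses $e$\\
$t_e=\E a_e=2w_e(1-w_e)$ & probability that a trip crosses $e$\\
$d_P(u,v)=\sum_{e\in P}\ell_e\chi_e(u,v)$ & distance between the projections of $u$ and $v$ on the path $P$\\
$a(v)=\sum_{e\in P}\ell_ea_e(v)$ & mean length of a trip from the projection of $v$\\
$\oT_1(P)=\sum_vw_vd(P,v)$ & mean access time of a client\\
$\oT_2(P)=\E a=\sum_{e\in P}\ell_et_e$ & mean travel time of the server\\
$\oG=\E G$, \ $\rho=\oT_2(P)+\oG$ & mean non-travel service time, and load
\end{tabular}
\caption{Notation.}\label{terms}
\end{table}

Let $X_k$ be the origin of the $k$th demand and $A_k$ the time until the next arrival. Demands are served in order of arrival, and an idle server stays where it is. The service and waiting times are
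$$S_k=d_P(X_{k-1},X_k)+G_{X_k},\qquad W_{k+1}=(W_k+S_k-A_k)^+ .$$
The path is \emph{stable} if $\rho<1$. In that case the stationary waiting time is
\begin{equation}\label{loynes}
W_r=\max_{i\le r}\ \sum_{k=i}^{r-1}(S_k-A_k).
\end{equation}
All its moments are finite, as is seen by separating odd and even $k$. Put $\oW(P)=\E W_r$ for stable paths and $\oW(P)=\infty$ otherwise. By (\ref{loynes}), $\oW$ cannot decrease when an edge is added or lengthened. The objective function is
\begin{equation}\label{obj}
F(P)=\alpha_1|P|+\beta\big(\oW(P)+\oT_2(P)\big)+\oG+(1-\beta)\oT_1(P),
\end{equation}
where $|P|$ is the length of $P$, $\alpha_1\ge0$, and $\beta\in(0,1)$ is a fixed rational. This is the objective of \cite{ZF17}, with $\oW$ in place of $\overline Q=\E(a+G)^2/(2(1-\rho))$.

The $SQC$ problem is to minimize $F$ over paths whose ends are vertices, single vertices included. The \emph{queue $l$-core} problem adds a constraint $l^-\le|P|\le l^+$, which covers both $|P|=l$ and $|P|\le l$. Further candidate ends may be inserted as vertices of weight zero. The optimal value is denoted by $F^*$.

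The data are rationals with a common denominator and at most $B\ge\log n$ bits. The symbol $\tO$ hides polynomials in $B+\log(1/\eps)$ and constants depending on $\beta$. The letters $c,C$ denote positive absolute constants, which may change from line to line. By inserting edges of length zero and vertices of weight zero, we assume that all degrees are at most three.

For distinct edges $e,f$, let $w_e$ and $w_f$ be the weights of their two disjoint sides. Direct computation gives
\begin{equation}\label{pair}
\E[\chi_e\chi_f]=2w_ew_f,\qquad \E[a_ea_f]=w_ew_f(3-2w_e-2w_f).
\end{equation}

\section{Properties}
The first lemma separates the delay into a rational part and one remaining term. It uses the classical device of squaring the waiting time recursion \cite{M68}. Let $\pi$ be the stationary law of the origin of a demand that leaves the system empty. Write $\pi a=\sum_v\pi(v)a(v)$ and
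$$N^+=\E d_P^2+\E G^2+4\E[aG]+2\E a^2,\qquad N=N^+-2\rho\oT_2 .$$

\begin{lem}\label{formula}
For every stable path,
$$\oW+\oT_2=\frac{N}{2(1-\rho)}+\pi a,\qquad N\ge\rho^2,\qquad \E G^2\le2\oW .$$
\end{lem}
\begin{proof}
Write $W_{k+1}-I_k=W_k+S_k-A_k$, where $I_k\ge0$ is the idle time and $I_kW_{k+1}=0$. Then $\E I_k=1-\rho$. Given $I_k>0$, the variable $I_k$ is exponential with mean one and independent of $X_k$. Hence $\Pr(I_k>0)=1-\rho$ and $\E I_k^2=2(1-\rho)$. Squaring the recursion gives
$$\oW=\E[W_kS_k]+\tfrac12\E S_k^2,$$
which implies the last claim. Let $g=a-\oT_2$, so that $\E g=0$. Since $X_k$ is independent of $(W_k,X_{k-1})$, we have $\E[W_kS_k]=\rho\oW+\E[W_kg(X_{k-1})]$. Multiplying the recursion by $g(X_k)$ gives
$$\E[W_{k+1}g(X_k)]=\E[(a+G)g]+(1-\rho)\,\pi g .$$
The formula follows from stationarity and $\E S_k^2=\E d_P^2+2\E[aG]+\E G^2$.

The mean square of $d_P(u,v)-a(u)-a(v)+\oT_2$ is $\E d_P^2-2\E a^2+\oT_2^2$, so this quantity is nonnegative. Therefore
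$$N=\E d_P^2-2\E a^2+\E(G+2a)^2-2\rho\oT_2\ge-\oT_2^2+(\rho+\oT_2)^2-2\rho\oT_2=\rho^2 .\qedhere$$
\end{proof}

\begin{exam}\label{ex}\rm
Let $T$ be one edge of length $\ell$, with weights $1-w$ and $w$ and with $G=0$. Take $P=T$ and let $w\to0$. The light vertex has $\pi$-probability $w\ee^{-\ell}+O(w^2)$, so
$$\oW\sim w(2\ell^2-\ell+\ell \ee^{-\ell}),\qquad \overline Q\sim w\ell^2/2 .$$
The ratio approaches $4$ for large $\ell$. Now take $\alpha_1=0$, $\beta=0.1$ and $\ell=13$. The heavy vertex alone costs $0.9w\ell$. The $M/G/1$ objective prefers the whole edge, which it values at about $0.85w\ell$. The true cost of the edge is about $2.7w\ell$.
\end{exam}

\begin{lem}\label{short}
Let $P^*$ be an optimal solution of the $SQC$ problem with the fewest edges. If $P^*$ is not a single vertex, then
$$|P^*|\le8/\beta,\qquad \E G^2\le6/\beta,\qquad 1-\rho(P^*)\ge\beta/32 .$$
\end{lem}
\begin{proof}
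We first show that lengthening an edge $e$ of a stable path by $x$ raises $\oW$ by at least
\begin{equation}\label{marg}
x\,\E\big[\chi_e(X_{k-1},X_k)(W_k+S_k)\big].
\end{equation}
In (\ref{loynes}), keep the index $i$ that opened the busy period before the change. Then $W_r$ grows by at least $x$ for each demand that crosses $e$ and was still present when $r$ arrived. Given the past, the mean number of arrivals during the stay of demand $k$ is $W_k+S_k$. Stationarity now gives (\ref{marg}).

Let $m\in P^*$ be a median of the projected weights. Let $u\ne m$ be an end of $P^*$, and let $e$ be the edge at that end, with outer weight $w_e\le1/2$. By minimality $\ell_ew_e>0$. Deleting $e$ raises $\oT_1$ by $\ell_ew_e$ and raises no other term of (\ref{obj}). Hence it lowers $\oW$ by at most $\ell_ew_e/\beta$.

Let $P'$ be $P^*$ with the length of $e$ halved. Given the past, a trip crosses $e$ with probability at least $w_e$. Also, with probability at least $2\cdot w_e\cdot\frac12$, a trip covers all of $P'$ between $m$ and this end, a distance of at least $d(m,u)/2$. By (\ref{marg}),
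$$\frac{\ell_ew_e}{2}\Big(\oW(P')+\frac{d(m,u)}2\Big)\le\oW(P^*)-\oW(P')\le\frac{\ell_ew_e}{\beta}.$$
Thus $d(m,u)\le4/\beta$ and $\oW(P')\le2/\beta$. Since $\ell_ew_e\le\oT_2<1$, we get $\oW(P^*)\le3/\beta$. Lemma \ref{formula} gives $\E G^2\le6/\beta$ and $\rho^2/(2(1-\rho))\le4/\beta$. The last inequality implies $1-\rho\ge\beta/32$.
\end{proof}

To handle $\pi a$, the queue length is capped at $K$, where $2\le K\le\infty$. Consider the Markov chain whose state $(v,j)$ consists of the origin of the last served demand and the number $j$ of demands left behind, called the \emph{level}. One step draws $v'$ from $w$ and a Poisson variable $Z$ of mean $S=d_P(v,v')+G_{v'}$, and moves to
$$\big(v',\ \min\{K,(j-1)^++Z\}\big).$$
Let $M$ be the transition matrix and $\tau\ge1$ the time of the next visit to level $0$. Let $\Gamma_K(u,v)$ be the probability that the chain started at $(u,0)$ is at $(v,0)$ at time $\tau$. For $K=\infty$ this is the $G$-matrix of \cite{N89}. Norms of signed measures are $\ell_1$ norms. The point of the next lemma is that its constants depend neither on the path nor on the load.

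\begin{lem}\label{cap}
Let $P$ be stable and $2\le K<\infty$. Then $M$ and $\Gamma_K$ have unique stationary laws $p$ and $\pi_K$, and:
\begin{enumerate}
\item[(a)] $z:=\sum_vp(v,0)\ge c/K^2$, and $\pi_K(v)=p(v,0)/z$;
\item[(b)] $\|\pi_K-\pi\|\le C\ee^{-cK}$;
\item[(c)] $\|\nu\|\le CK^2\|\nu(I-M)\|$ for every signed measure $\nu$ of total mass zero.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\mathcal V_R=\{v:a(v)+G_v\le R\}$. By Markov's inequality $w(\mathcal V_R)\ge1-1/R$. Since $d_P(u,v)\le a(u)+a(v)$, a step from $\mathcal V_R$ to $\mathcal V_2$ has $S\le R+2$.

\emph{Step 1: $\E\tau\le CK^2$ from every state.} At a state with $j\ge1$, put $Y=j+a(v)$ and $Y'=j-1+Z+a(v')$. Then $\E Y'=Y-1+\rho\le Y$. The function $\phi(y)=1-\ee^{-y/K}$ is concave and increasing, and the cap only lowers the level. So $\phi(Y)$ is a supermartingale with values in $[0,1]$ until level $0$ is reached.

Suppose $v,v'\in\mathcal V_2$, so that $S\le4$. If $S\le1/2$, then $|a(v')-a(v)|\le1/2$, and $Z=0$ gives $|Y'-Y|\ge1/2$. If $S>1/2$, the same inequality holds for one of $Z=0$ and $Z=1$, each of which has probability at least $c$. Also $Y\le K+2$, and $\phi''\le-c/K^2$ on $[0,K+3]$. Hence $\phi(Y)$ falls by at least $c/K^2$ in expectation whenever $v\in\mathcal V_2$. The mean number of such states before $\tau$ is thus at most $CK^2$. Every step lands in $\mathcal V_2$ with probability at least $1/2$, which proves the claim.

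\emph{Step 2: $\Gamma_K^2(u,v)\ge cw_v$ for all $u$, all $v\in\mathcal V_2$ and all $K\le\infty$.} Let $\kappa=\ee^{-4}/2$ and $R=2/\kappa$, and start at $(u,0)$. Let $g_j$ be the mean number of times $t\in[1,\tau]$ at which the chain is in $\mathcal V_R\times\{j\}$. The first step lands in $\mathcal V_R$ with probability at least $1/2$. If the last visit to $\mathcal V_R$ up to time $\tau$ is at level $j$, then the next $j$ steps all avoid $\mathcal V_R$. Therefore $\sum_jg_jR^{-j}\ge1/2$, and some $j$ has $g_j\kappa^j\ge1/4$.

Consider a visit to $\mathcal V_R\times\{j\}$ at a time $t\le\tau$. With probability at least $\ee^{-R-4}\kappa^jw_v$, the next $j+1$ steps land in $\mathcal V_2$ with $Z=0$, the last of them at $v$. In that case $\tau=t+j$, and the second return to level $0$ is at $v$. These events are disjoint for different $t$. Summing over $t$ proves the claim.

By Step 2, $\Gamma_K^2$ contracts signed measures of mass zero by a factor $1-c$. Together with Step 1 this gives uniqueness, the identity $\pi_\infty=\pi$, and, by Kac's formula, part (a).

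For (b), let $|\varphi|\le1$ on $V$. The function $(v,j)\mapsto\Gamma_\infty^j\varphi(v)$ is harmonic for the uncapped chain at positive levels. At levels $j\ge K$ it is within $C\ee^{-cK}$ of $\pi\varphi$. Run the capped chain from $(u,1)$, whose transitions are those of $(u,0)$, until time $\tau$. Each step changes the mean of this function by at most $C\ee^{-cK}$. By Step 1, $|\Gamma_K\varphi-\Gamma_\infty\varphi|\le CK^2\ee^{-cK}$. The contraction property gives (b).

For (c), let $|g|\le2$ and $pg=0$. Let $g_0(x)$ be the mean sum of $g$ over the times $0,\dots,\tau-1$, starting from $x$. Then $|g_0|\le CK^2$ and $\pi_Kg_0(\cdot,0)=0$. So $h_0=\sum_{i\ge0}\Gamma_K^ig_0(\cdot,0)$ converges, and $|h_0|\le CK^2$. The function $h(x)=g_0(x)+\E_xh_0(v_\tau)$ satisfies $(I-M)h=g$ and $|h|\le CK^2$. Now $\nu g=\nu(I-M)h$, and (c) follows by duality.
\end{proof}

Put $\oa_K(P)=\pi_Ka$, and regard it as a function of the edge lengths of $P$. Shortening an end edge describes a path that stops inside that edge. Write $\partial_e$ for the derivative in $\ell_e$.

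\begin{lem}\label{smooth}
Let $P$ be stable. For each edge $e$ of $P$ we have $|\partial_e\oa_K|\le CK^Ct_e$. For distinct edges $e,f$ of $P$, with $w_e,w_f$ as in (\ref{pair}),
$$|\partial_e\partial_f\oa_K|\le CK^C(1+|P|)\,w_ew_f .$$
\end{lem}
\begin{proof}
By Lemma \ref{cap}(c), $p$ is a smooth function of the lengths. Denote derivatives of $p$ and $M$ by subscripts. The first two derivatives of a Poisson law in its mean have norms at most $2$ and $4$, and the vertex marginal of $p$ is $w$. Hence $\sum_j|(pM_e)(v,j)|\le2w_va_e(v)$. From $p_e=p_eM+pM_e$ and Lemma \ref{cap}(c) we get
\begin{equation}\label{pe}
\|p_e\|\le CK^2t_e,\qquad \sum_j|p_e(v,j)|\le CK^2w_v\big(t_e+a_e(v)\big).
\end{equation}
By (\ref{pair}) and $t_et_f\le4w_ew_f$, it follows that
\begin{equation}\label{pef}
\sum_{v,j}|p_e(v,j)|\,a_f(v)\le CK^2w_ew_f .
\end{equation}
Row $(v,j)$ of $M_f$ has norm at most $2a_f(v)$, and $\|pM_{ef}\|\le4\E[\chi_e\chi_f]$. So the identity $p_{ef}(I-M)=p_eM_f+p_fM_e+pM_{ef}$ gives $\|p_{ef}\|\le CK^4w_ew_f$.

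We have $\oa_K=y/z$, where $y=\sum_vp(v,0)a(v)\le\oT_2<1$. Using $p_e=p_eM+pM_e$ again,
$$|\partial_ey|\le t_e+\|p_e\|\oT_2+\sum_{u,v}w_uw_v\chi_e(u,v)\,a(v)\ee^{-d_P(u,v)} .$$
In the last sum, $a(v)\le d_P(u,v)+a(v^*)$, where $v^*$ is whichever of $u,v$ lies on the heavier side of $e$. The sum is therefore at most $t_e+2\min\{w_e,1-w_e\}\oT_2\le3t_e$. Thus $|\partial_ey|\le CK^2t_e$. Since $a$ is linear in the lengths and $a\le|P|$, (\ref{pef}) gives $|\partial_e\partial_fy|\le CK^4(1+|P|)w_ew_f$. The derivatives of $z$ are bounded by $\|p_e\|$ and $\|p_{ef}\|$, and $z\ge c/K^2$. The quotient rule completes the proof.
\end{proof}

\section{Evaluating a path}
\begin{thm}\label{oracle}
Let $K\ge2$ and $b$ be integers. After preprocessing in time $n\cdot\mathrm{poly}(K,b,B)$, the following can be computed for any path in time $\mathrm{poly}(K,b,B)$: the exact values of $|P|$, $\oT_1$, $\oT_2$ and $N^+$, and, if $P$ is stable, $\oa_K(P)$ to within $2^{-b}$. The ends of $P$ may lie inside edges, at rational points with $O(b+B)$ bits.
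\end{thm}
\begin{proof}
Cut the path at the midpoints of its edges. Each resulting \emph{elementary piece} contains one vertex, and a \emph{piece} is a union of consecutive elementary pieces. Root the tree. For each edge and each $i$, store the piece from its midpoint to the midpoint of its $2^i$th ancestor edge. Every path is a concatenation of $O(\log n)$ stored pieces and $O(1)$ elementary ones, the latter being computed at query time. It suffices to describe short summaries that can be concatenated.

The value $\oT_1(P)$ equals its value at the first vertex minus $\sum_{e\in P}\ell_ew_e$, where $w_e$ is the weight ahead of $e$. By (\ref{pair}), the other exact quantities consist of a constant and a bounded number of sums $\sum_e\varphi(e)$ or $\sum_{e\text{ before }f}\varphi(e)\varphi'(f)$. Here $\varphi$ and $\varphi'$ depend only on the directed edge. Such sums concatenate with $O(1)$ operations.

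We turn to $\oa_K$. Edges with $t_e=0$ are never crossed. They lie at the two ends of $P$ and are discarded by binary search. If no edge remains, then $\oa_K=0$. Otherwise observe the capped queue at two kinds of moments:
\begin{itemize}
\item a service ends at a vertex $u$ of $P$, leaving $j$ demands;
\item the server passes the midpoint of an edge in a given direction, with $j$ other demands waiting.
\end{itemize}
At a moment of the second kind, the origin of the current demand has law $w$ conditioned on the side ahead, whatever was observed before. Capping the count in stages has the same effect as capping it once. So the observations form a Markov chain, whose restriction to moments of the first kind is $M$ with origins replaced by their projections. Give each state $(u,0)$ of the first kind two rewards, $1$ and $a(u)$, and give all other states none. Then $\oa_K$ is the ratio of the second long-run reward to the first.

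The transitions inside a piece do not depend on how the path continues. The summary of a piece lists, for each of its at most $2(K+1)$ entry states, the law of the exit state and the two mean rewards collected before exit. In it, $a$ counts only the lengths inside the piece. When a neighboring piece is attached, $a$ grows throughout the first piece by a constant, namely the sum of length times outward weight over the neighbor. We store these constants too, and add that multiple of the first reward to the second.

Next the $2(K+1)$ states at the common midpoint are removed one by one, by the rule of Grassmann, Taksar and Heyman \cite{GTH85}. For transition probabilities $q$ and a reward $r$, the removal of a state $s$ is
$$q(x,y)\leftarrow q(x,y)+\frac{q(x,s)q(s,y)}{\sigma_s},\qquad r(x)\leftarrow r(x)+\frac{q(x,s)r(s)}{\sigma_s},\qquad \sigma_s=\sum_{y\ne s}q(s,y).$$
The server leaves every proper piece almost surely, so $\sigma_s>0$ except in the final concatenation. There we stop at the first state with $\sigma_s=0$. This state is recurrent, and the ratio of its rewards is $\oa_K$.

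The summary of an elementary piece is obtained in the same way, by removing the $K+1$ states at its vertex. It needs the sums of $w_v\Pr(\min\{K,\mathrm{Poisson}(G_v)\}=j)$ over the vertices $v$ that project to that vertex. As degrees are bounded, these follow from the corresponding sums over all sides of edges. Two passes over the tree compute those sums using additions only.

Once the Poisson probabilities are known to the required relative precision, only additions, multiplications and divisions of nonnegative numbers occur. In floating point, zeros are thus exact, and one removal multiplies the relative error by at most a constant, apart from new rounding. Concatenations are nested to depth $O(\log n)$. Hence mantissas and exponents of $O(K\log n+b+B)$ bits suffice.
\end{proof}

\begin{cor}\label{quad}
After $\tO(n)$ preprocessing, $F(P)$ can be computed with relative error $\eps$ in $\tO(1)$ time for any path. Hence a $(1+\eps)$-optimal core or $l$-core can be found in $\tO(n^2)$ time.
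\end{cor}
\begin{proof}
We have $a\le2^{O(B)}$. The exact terms show whether $F(P)$ is $0$ or $\infty$, and otherwise $F(P)\ge2^{-O(B)}$. By Lemmas \ref{formula} and \ref{cap}(b), it suffices to take $K,b=O(B+\log(1/\eps))$.
\end{proof}

\section{Algorithm core}
Root $T$ at a weighted median $m_0$, which is a best single vertex. Let $w_e^\downarrow\le1/2$ be the weight below $e$, and put
$$D=\oT_1(\{m_0\})=\sum_e\ell_ew^\downarrow_e,\qquad F_0=\min\{\beta,1-\beta\}D+\oG .$$
For any path, each edge contributes at least $\ell_ew_e^\downarrow$ to $\oT_1$ or to $\oT_2$. Hence $F(P)\ge F_0$. If $D=0$, then $m_0$ is optimal. By Lemma \ref{short}, it is also optimal if $\E G^2>6/\beta$ or $\oG>1-\beta/32$. Call these the \emph{trivial cases}, and exclude them. Put $L=8/\beta$ and $\delta=\eps F_0$. Choose $K=O(B+\log(1/\eps))$ so that $|\oa_K-\pi a|\le\delta$ on all stable paths.

\medskip\noindent\textbf{Arms.}
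Let $T_0$ be the subtree formed by $m_0$ and the edges with $w_e^\downarrow>1/4$. Let $T'$ be spanned by the vertices within distance $L+2$ of $T_0$. Split $T'$ recursively by deleting edges that separate the current component in a balanced way. Since degrees are at most three, the depth is $O(\log n)$.

In one component, let $o$ be the upper end of the deleted edge. An \emph{arm} is a path in the component that starts at $o$ and has length at most $L$. The arms avoiding the deleted edge form a tree $Z_1$ rooted at $o$. Those using it form, together with $o$, a tree $Z_2$. For $e\in Z_i$ put
$$\omega_e=\sum_vw_v(1+G_v),\qquad \tau_i=\sum_{e\in Z_i}\ell_e\omega_e,$$
where the first sum is over all vertices of $T$ that $e$ separates from $o$.

\begin{lem}\label{mass}
The path $P^*$ of Lemma \ref{short} is a single vertex or the union of an arm of $Z_1$ and an arm of $Z_2$ in some component. The sum of $\tau_1\tau_2$ over all components is $O(F_0\log n)$.
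\end{lem}
\begin{proof}
Since $F(P^*)\le F(\{m_0\})$, we have $\oT_1(P^*)\le D$. If $P_0$ is the route from $m_0$ to $P^*$, this says that
$$\sum_{e\in P_0}\ell_e(1-2w_e^\downarrow)\le\sum_{e\in P^*}\ell_ew_e^\downarrow\le\oT_2(P^*)<1 .$$
So $P^*$ is within distance $2$ of $T_0$. As $|P^*|\le L$, it lies in $T'$. It splits into two arms in the first component where one of its edges is deleted.

Arms have length at most $L$, so $\tau_1\le L(1+\oG)\le2L$. In $Z_2$, the weight $\omega_e$ is taken below $e$. With this orientation, the sum of $\ell_e\omega_e$ over $T'$ is at most $8D+(L+2)\oG=O(F_0)$. Indeed, $\omega_e\le2\le8w_e^\downarrow$ in $T_0$, and every downward route has length at most $L+2$ in $T'\setminus T_0$. Each edge belongs to $O(\log n)$ components.
\end{proof}

\noindent\textbf{A smooth objective.}
Let $U=N/(2(1-\rho))+\oa_K$. Fix a twice continuously differentiable, piecewise polynomial function $\phi$ with values in $[0,1]$, equal to $1$ for $\rho\le1-\beta/32$ and to $0$ for $\rho\ge1-\beta/64$. On unions of two arms with $\phi(\rho)>0$, the value $U$ is at most a constant $U_0$ depending only on $\beta$. Define
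\begin{align*}
H(P)&=\phi(\rho)U(P)+(1-\phi(\rho))(U_0+L/\beta),\\
\widehat F(P)&=\alpha_1|P|+\oG+(1-\beta)\oT_1(P)+\beta H(P).
\end{align*}
If $\phi(\rho)>0$, then $\widehat F(P)\ge F(P)-\delta$. If $\phi(\rho)=0$, then $\widehat F(P)\ge F(\{o\})$, because $\oT_1(P)\ge\oT_1(\{o\})-L$. Together with Lemma \ref{short}, this gives
\begin{equation}\label{hat}
\widehat F(P)\ge\min\{F(P),F(\{m_0\})\}-\delta,\qquad \widehat F(P^*)\le F^*+\delta .
\end{equation}

Let $e\in Z_1$ and $f\in Z_2$ be edges of $P$, with $w_e,w_f$ taken away from $o$. Then $\partial_e\rho\le2w_e$ and $\partial_e\partial_f\rho=0$. Also $\E[a_eG]\le\omega_e$, so $\partial_eN=O(\omega_e)$, while $\partial_e\partial_fN=O(w_ew_f)$ by (\ref{pair}). With Lemma \ref{smooth} we obtain
\begin{equation}\label{mixed}
|\partial_e\partial_fH|\le\Lambda\,\omega_e\omega_f,\qquad\Lambda=O(K^C).
\end{equation}

\noindent\textbf{The sparse grid.}
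Measure each edge of $Z_i$ by $\ell_e\omega_e$. Run through an Euler tour of $Z_i$ from $o$ at speed $3\tau_i$, and then rest at $o$. Edges of measure zero are passed instantly, and they do not affect $H$. In this way $H$ becomes a continuous function $H(s,t)$ of the two tour times $s,t\in[0,1)$. Let $s_i=2^{-i}\lfloor2^is\rfloor$, define $t_j$ likewise, and put
$$\Delta_{ij}(s,t)=H(s_i,t_j)-H(s_{i-1},t_j)-H(s_i,t_{j-1})+H(s_{i-1},t_{j-1})\qquad(i,j\ge1).$$
This function is constant on each dyadic rectangle of size $2^{-i}\times2^{-j}$. Integrating (\ref{mixed}) gives $|\Delta_{ij}|\le9\Lambda\tau_1\tau_22^{-i-j}$. Define
\begin{equation}\label{grid}
H_J(s,t)=H(s,0)+H(0,t)-H(0,0)+\sum_{i+j\le J}\Delta_{ij}(s,t).
\end{equation}
The same expression with the sum over all $i,j\ge1$ telescopes to $H(s,t)$. Therefore
\begin{equation}\label{err}
|H-H_J|\le9\Lambda\tau_1\tau_2(J+1)2^{-J}.
\end{equation}

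\noindent\textbf{Algorithm[SQC]}
\begin{enumerate}
\item Find $m_0$, and return it in the trivial cases. If $1/\eps>n^2$, use Corollary \ref{quad} and stop.
\item Build the structure of Theorem \ref{oracle} and decompose $T'$.
\item For each component do the following.
\begin{enumerate}
\item Take the least $J\ge0$ for which the bound (\ref{err}) is at most $\delta$.
\item Give each vertex of $Z_1$ and $Z_2$ the time of its first visit. Compute $H(s,0)$ and $H(0,t)$ at these times.
\item For $i+j\le J$, compute $\Delta_{ij}$ on each of its rectangles.
\item Find a pair of vertices in $Z_1\times Z_2$ whose path minimizes $\widehat F$, with $H_J$ in place of $H$.
\end{enumerate}
\item Evaluate $F$ on these paths and on $\{m_0\}$, and return the best.
\end{enumerate}

\begin{thm}\label{main}
A path with $F(P)\le(1+\eps)F^*$ can be found deterministically in $\tO(n+\min\{n^2,1/\eps\})$ time.
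\end{thm}
\begin{proof}
By Lemma \ref{mass}, (\ref{hat}) and (\ref{err}), one of the candidates in Step 4 has cost at most $F^*+O(\delta)$. A value of $H_J$ involves $O(J^2+1)$ evaluations, so $b=O(B+\log(1/\eps))$ bits keep the numerical error below $\delta$. Since $\delta\le\eps F^*$, the guarantee follows after dividing $\eps$ by a constant.

Step 3(c) treats $O(J2^J)=\tO(1+\tau_1\tau_2/\delta)$ rectangles, each with four queries to Theorem \ref{oracle}. The terms $|P|$ and $\oT_1(P)$ are additive over the two arms, up to a constant. So Step 3(d) minimizes a cost of the first vertex, plus a cost of the second, plus the total weight of the rectangles containing $(s,t)$.

This is done by a sweep over $s$. Keep the vertices of $Z_2$, sorted by time, in a segment tree that supports addition on an interval and the global minimum. Each rectangle causes two updates, and each vertex of $Z_1$ causes one query. A component thus costs $\tO(n'+\tau_1\tau_2/\delta)$, where $n'$ is its number of vertices. By Lemma \ref{mass} the total is $\tO(n+F_0/\delta)=\tO(n+1/\eps)$.
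\end{proof}

\section{Queue $l$-core problem}
Under a length constraint Lemma \ref{short} fails: the optimal path may be long, and its load may be arbitrarily close to $1$. The first-order bound of Lemma \ref{smooth} is uniform in both respects.

\begin{thm}\label{lcore}
In $\tO(\min\{n^2,n/\eps^5\})$ time one can find a $(1+\eps)$-optimal queue $l$-core, or decide that no feasible path is stable.
\end{thm}
\begin{proof}
The first bound is Corollary \ref{quad}. For the second, try single vertices directly, and choose $K$ as in that corollary. Decompose the whole tree $T$ as in Section 5, with no bound on the lengths of arms. Attach four nonnegative numbers to an arm $P_i$ of $Z_i$:
$$\theta_i=\oT_2(P_i),\qquad m_i=\sum_{e\in P_i}\ell_ew_e,\qquad n_i=N^+(P_i)-\E G^2,\qquad c_i=\alpha_1|P_i|+(1-\beta)\sum_vw_vd(P_i,v).$$
Here $w_e$ is taken away from $o$, and $v$ runs over the $i$th side of the deleted edge in $T$. For $P=P_1\cup P_2$ we have $\alpha_1|P|+(1-\beta)\oT_1=c_1+c_2$ and $\oT_2=\theta_1+\theta_2$. By (\ref{pair}),
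$$N^+=\E G^2+n_1+n_2+4(\theta_1m_2+\theta_2m_1).$$

Give each edge the measure $\ell_et_e$. The total is at most $2D$. Cutting an Euler tour therefore divides $V$ into $\tO(1/\eps)$ clusters of diameter at most $\eps D/(CK^C)$, with the constant of Lemma \ref{smooth}. The \emph{class} of $P_2$ consists of the cluster of its end and its four numbers rounded to powers of $1+\eps$, zero being kept apart. There are $\tO(\eps^{-5})$ classes.

For each $P_1$ and each class, consider the arms in the class that complete $P_1$ to a feasible length, and take one with the least $\theta_2$. After sorting by length, this is one range minimum query. Evaluate all the resulting paths and return the best. The time is $\tO(n/\eps^5)$.

Let $P=P_1\cup P_2$ be optimal and stable. Let $P'$ be the path tried for $P_1$ and the class of $P_2$. Then $\rho(P')\le\rho(P)$. Since $2\rho\oT_2\le2\rho^2\le2N$, we have $N^+\le3N$, and so $N(P')\le(1+O(\eps))N(P)$. Shrink $P$ to $P\cap P'$ and then grow it to $P'$. All intermediate paths are stable, so Lemma \ref{smooth} gives $|\oa_K(P')-\oa_K(P)|\le\eps D=O(\eps F(P))$. By Lemma \ref{formula}, $F(P')\le(1+O(\eps))F(P)$. It remains to divide $\eps$ by a constant.
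\end{proof}

\section{Lower bound}
The Orthogonal Vectors problem asks whether two sets of $m$ vectors in $\{0,1\}^d$ contain an orthogonal pair. The \emph{Orthogonal Vectors Conjecture} states that for every $\delta>0$ there is $c_0$ such that the problem with $d=c_0\log m$ has no $O(m^{2-\delta})$ time algorithm. It follows from the Strong Exponential Time Hypothesis \cite{W05}.

In this section $G=0$ and $\alpha_1=0$. Then $\oW$ depends only on the law $\mu$ of the projected demands, which is a finitely supported measure on the line.

\begin{lem}\label{light}
For measures in an interval of length $\Delta\le1/10$, the function $\oW(\mu)$ has continuous derivatives up to order three in the directions $\delta_z-\delta_{z'}$, all bounded by an absolute constant. Within this range, lengthening an edge $e$ by $x$ raises $\oW$ by at most $C\Delta t_ex$.
\end{lem}
\begin{proof}
A sum of $r$ terms in (\ref{loynes}) can be positive only if its $r$ interarrival times total less than $r\Delta$. This event is independent of the locations, and its probability is at most $(r\Delta)^r/r!\le(3\Delta)^r$. Lengthening $e$ thus adds at most $xt_e\sum_rr(3\Delta)^r$ to the mean.

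Now write $\oW$ as the sum over $r$ of the mean increase of the maximum when the sum of $r$ terms is admitted. The $r$th term is the integral, against $\mu^{\otimes(r+1)}$, of a function bounded by $r\Delta(3\Delta)^r$. Each differentiation costs a factor of at most $2(r+1)$. So the differentiated series converge uniformly.
\end{proof}

Let $k$ be large, $h=k^{-10}$ and $k'=4k+9$. Let $\mu_0$ be uniform on the points $z_i=(i-1)h$, $1\le i\le k$. For small nonnegative $\xi,\zeta\in\mathbb R^{k'}$ put
$$\mu(\xi,\zeta)=\mu_0+\sum_{i}\xi_i(\delta_{-ih}-\delta_0)+\sum_i\zeta_i(\delta_{z_k+ih}-\delta_{z_k}).$$
Let $\mathcal H$ be the $k'\times k'$ matrix of the derivatives $\partial^2\oW/\partial\xi_i\partial\zeta_l$ at the origin.

\begin{lem}\label{rank}
For large $k$, at least $k/7$ singular values of $\mathcal H$ exceed $2^{-k^3}$.
\end{lem}
\begin{proof}
The effect of moving mass outward at the left end will be an exponential polynomial in the distance moved. Moving mass at the right end shifts its exponents, and many of these shifts are linearly independent. The exponents come from the equation
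\begin{equation}\label{eig}
(1-s)u(z)=\int \ee^{-s|z-z'|}u(z')\,\mu(dz').
\end{equation}

\emph{Step 1: the roots for $\mu_0$.} For $s\in[1/2,1]$ let $\varrho=\ee^{-sh}$ and $\mathbf R(s)=(\varrho^{|i-l|})_{i,l\le k}$. Let $\mathcal L$ be the Laplacian of the path with $k$ vertices, and let $\mathbf e_i$ be the coordinate vectors. Direct multiplication shows that
$$(1-\varrho^2)\mathbf R^{-1}=\varrho\mathcal L+(1-\varrho)^2I+\varrho(1-\varrho)(\mathbf e_1\mathbf e_1^T+\mathbf e_k\mathbf e_k^T).$$
The right side is $\mathcal L+O(h)$ in norm, and its derivative in $s$ is $O(h)$. The eigenvalues and unit eigenvectors of $\mathcal L$ are
$$\nu_j=4\sin^2\frac{\pi j}{2k},\qquad c_j(i)=\sqrt{2/k}\,\cos\frac{\pi j(2i-1)}{2k}\qquad(1\le j<k),$$
together with $0$ and the constant vector. The gaps between eigenvalues are at least $c/k^2$. By perturbation of symmetric matrices, $\mathbf R/k$ has one eigenvalue $1-O(hk)$, and its others are simple and satisfy
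$$q_j(s)=\frac{2sh}{k\nu_j}\big(1+O(k^{-8})\big),\qquad q_j'(s)=O(hk).$$
Each equation $1-s=q_j(s)$ therefore has a unique root $s_j\in[1/2,1]$, which is simple, and
\begin{equation}\label{roots}
1-s_j=\frac{2h}{k\nu_j}\big(1+O(k^{-8})\big).
\end{equation}
These roots are at mutual distance at least $k^{-C}$. The corresponding unit solutions $u_j$ of (\ref{eig}) satisfy $\|u_j-c_j\|_2=O(k^{-8})$. In particular $|u_j(0)|$ and $|u_j(z_k)|$ are at least $ck^{-3/2}$.

Expand $a$ in the basis $\one,u_1,\dots,u_{k-1}$. Since $\|a\|_2\le hk^{3/2}$, the coefficient of $u_j$ is $\langle a,c_j\rangle+O(hk^{-5})$. We have $\mathcal La=h(\mathbf e_1+\mathbf e_k)-(2h/k)\one$, so $\langle a,c_j\rangle=2hc_j(1)/\nu_j$ for even $j$. For even $j$ the coefficient therefore has modulus at least $k^{-C}$.

\emph{Step 2: moving mass on the right.} Fix $y=lh$ with $1\le l\le k'$, and let $\mu_\theta=\mu_0+\theta(\delta_{z_k+y}-\delta_{z_k})$. Consider (\ref{eig}) on these $k+1$ points. At $\theta=0$ its determinant has the simple roots $s_1,\dots,s_{k-1}$ and one more simple root $s_k=1$, whose solution $u_k$ is the indicator of the new point. The roots and solutions continue smoothly to small $\theta$, and $\one,u_1,\dots,u_k$ remains a basis.

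A dot denotes the derivative at $\theta=0$. For $j<k$ and $\theta=0$ we have $u_j(z_k+y)=\ee^{-s_jy}u_j(z_k)$. Differentiate the equations at $z_1,\dots,z_k$ and take the inner product with $u_j$. The symmetry of $\mathbf R$ gives
\begin{equation}\label{shift}
\dot s_j=\frac{k(1-s_j)\,u_j(z_k)^2}{1+q_j'(s_j)}\,\big(1-\ee^{-2s_jy}\big).
\end{equation}
The fraction does not depend on $y$, and it is at least $k^{-C}$.

\emph{Step 3: moving mass on the left.} Let $z$ be the location of the latest arrival and $t$ the workload. Under $\mu_\theta$, the pair $(z,t)$ is a Markov process in continuous time. Since arrivals are Poisson, the stationary mean of $t$ is $\oW$. On functions with $\partial_tf(z,0)=0$ the generator is
$$\mathcal Af(z,t)=-\partial_tf(z,t)-f(z,t)+\int f(z',t+|z-z'|)\,\mu_\theta(dz').$$
With all quantities now referring to $\mu_\theta$, take
$$f(z,t)=\frac{t^2+2a(z)t}{2(1-\rho)}+b_0t+g(z)+\sum_{j=1}^kb_ju_j(z)\ee^{-s_jt}.$$
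The boundary condition reads $a/(1-\rho)+b_0=\sum_jb_js_ju_j$, and it determines $b_0,\dots,b_k$. By (\ref{eig}), $\mathcal A$ annihilates the exponential terms. It maps the first two terms to $-t$ plus a function of $z$, and it maps $g$ to $\int g\,d\mu_\theta-g$. So $g$ can be chosen to make $\mathcal Af+t$ constant. The stationary mean of $\mathcal Af$ is zero, hence $\mathcal Af=\oW(\mu_\theta)-t$.

Write $f_0=f(0,\cdot)$. For $0\le x\le k'h$, define
$$f(-x,t)=f_0(t+x)-x+f_0'(x)\ee^{-t}.$$
Substitution shows that the equation and the boundary condition hold at $-x$ as well. Now move a mass $\vartheta$ from $0$ to $-x$. The new generator maps $f$ to
$$\oW(\mu_\theta)-t+\vartheta\big[f(-x,t+|z+x|)-f(0,t+|z|)\big],$$
and this has mean zero in the new stationary law. As $\vartheta\to0$, these laws converge together with all moments. Indeed, the state is determined by the demands of the current busy period of a dominating $M/D/1$ queue and one earlier demand. The derivative of $\oW$ in $\vartheta$ at $0$ is therefore
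$$\psi_\theta(x)=\E\big[f_0(Y+2x)-f_0(Y)\big]-x+f_0'(x)\ee^{-x}\,\E \ee^{-Y},$$
where $Y=t+z$ is stationary under $\mu_\theta$.

Thus $\psi_\theta$ is a linear combination of
$$1,\quad x,\quad x^2,\quad \ee^{-x},\quad x\ee^{-x},\quad \ee^{-2s_jx},\quad \ee^{-(1+s_j)x}\qquad(1\le j\le k).$$
Let $\mathcal J$ be the set of even $j$ with $2k/3\le j<k$. It has at least $k/7$ elements. Take $\theta=0$ and $j\in\mathcal J$. Then $\nu_j\ge3$, while $\nu_i\le4$ for all $i$. By (\ref{roots}), $1-s_j\le0.7h/k$ and $2(1-s_i)\ge0.9h/k$ for all $i<k$. So the exponent $1+s_j$ is at distance at least $k^{-C}$ from every other exponent in the list. Its coefficient is $d_j=-s_jb_ju_j(0)\E \ee^{-Y}$, which does not depend on $y$. Since $\E \ee^{-Y}\ge1/2$, Step 1 gives $|d_j|\ge k^{-C}$.

\emph{Step 4: isolating one exponent.} Let $\mathsf S$ be the shift of $x$ by $h$, and put
$$Q_\theta(X)=(X-1)^3(X-\ee^{-h})^2\prod_{i=1}^k\big(X-\ee^{-2s_ih}\big)\big(X-\ee^{-(1+s_i)h}\big).$$
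Then $Q_\theta(\mathsf S)\psi_\theta=0$. For $j\in\mathcal J$ let $\omega=\ee^{-(1+s_j)h}$ and $Q^*=Q_0/(X-\omega)$. The operator $Q^*(\mathsf S)$ annihilates every term of $\psi_0$ except $d_j\ee^{-(1+s_j)x}$, and $\dot Q(\omega)=-\dot\omega\,Q^*(\omega)$. Differentiating $Q^*(\mathsf S)Q_\theta(\mathsf S)\psi_\theta(0)=0$ gives
$$(Q^*Q_0)(\mathsf S)\,\dot\psi(0)=d_jQ^*(\omega)^2\dot\omega=-h\omega\, d_jQ^*(\omega)^2\,\dot s_j .$$
The polynomial $Q^*Q_0$ has degree $k'$, has coefficients of modulus at most $2^{k'}$, and does not depend on $y$. Moreover $\dot\psi(0)=0$, $\dot\psi(ih)=\mathcal H_{il}$ and $|Q^*(\omega)|\ge k^{-Ck}$. By (\ref{shift}), there is a matrix $\mathbf L$ of norm at most $k^{Ck}$ with
$$(\mathbf L\mathcal H)_{jl}=1-\ee^{-2s_jhl}\qquad(j\in\mathcal J,\ 1\le l\le k').$$
Up to sign, the determinant of the first $|\mathcal J|$ columns is the Vandermonde determinant of the nodes $1$ and $\ee^{-2s_jh}$, $j\in\mathcal J$. Its modulus is at least $k^{-Ck^2}$. The entries lie in $[0,1]$, so the least singular value of this square matrix is also at least $k^{-Ck^2}$. Dividing by the norm of $\mathbf L$ proves the lemma.
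\end{proof}

\begin{thm}\label{lower}
Fix $\beta\in(0,1/3)$, $\gamma\in(1,2]$ and $\delta>0$. Under the Orthogonal Vectors Conjecture, no algorithm finds a $(1+n^{-\gamma})$-optimal stochastic queue core in $O(n^{\gamma-\delta})$ time. This holds even if $G=0$, $\alpha_1=0$ and $B=O(\log n)$. It also holds for the queue $l$-core.
\end{thm}
\begin{proof}
We use Theorem 2.1 of Williams \cite{W18}. For $1\le q\le d$, it maps an Orthogonal Vectors instance, in time $m\,d^{O(d/q)}$, to two sets of $m$ vectors in $\mathbb Z^{q+1}$ and a list of $d^{O(d/q)}$ integers. All these numbers have $O((d\log d)/q)$ bits. An orthogonal pair exists if and only if some inner product between the new sets is in the list.

Take $d=c_0\log m$ and $q=\lceil(\log\log m)^2\rceil$. As in \cite{W18}, the expression $(\langle x,y\rangle-t)^2$ is an inner product in dimension $r=(q+2)^2$. It therefore suffices to solve $m^{o(1)}$ instances of the following problem: find $\min\langle x,y\rangle$ over two sets of at most $m$ vectors in $\mathbb Z^r$ with entries of modulus $m^{o(1)}$. Put $k=7(r+2)$ and $\eta=1/(4kk'm)$. Note that $2^{\mathrm{poly}(k)}=m^{o(1)}$.

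\emph{The tree.} Take a spine with $k$ vertices. At its left end attach one leg of $k'$ edges for each vector $x$, and at its right end one for each vector $y$. All edges have length $h$. The weights along the legs are vectors $\xi(x)$ and $\zeta(y)$, chosen below, with entries in $(0,2\eta]$. Each spine vertex has weight $1/k$ minus the weight of the legs attached to it. The path between the tips of a left and a right leg has projected measure $\mu(\xi,\zeta)$. Its cost is $(1-\beta)\oT_1(\text{spine})+\Phi(\xi,\zeta)$, where
$$\Phi(\xi,\zeta)=\beta(\oW+\oT_2)\big(\mu(\xi,\zeta)\big)-(1-\beta)h\sum_ii(\xi_i+\zeta_i).$$

An optimal path is of this form. By Lemma \ref{light}, adding an edge with outer weight $w_e$ changes $F$ by at most $hw_e(3\beta-1+O(kh))<0$. So an optimal path joins two tips. A path joining two tips on the same side improves on the adjacent end of the spine by only $O(k\eta)$. The spine improves on that vertex by $\Omega(h)$, which is larger. All left--right paths have the same length $l$, so the optimum is also an $l$-core.

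\emph{The weights.} Let $g_1,g_2$ be the gradients of $\Phi$ in $\xi$ and $\zeta$ at the origin. The matrix of its mixed derivatives there is $\beta\mathcal H$, because $\oT_2$ is additive over edges. By Lemma \ref{light} and Corollary \ref{quad}, finite differences with step $\eta$ give rational approximations $\hat g_1,\hat g_2,\hat{\mathcal H}$ of $g_1,g_2,\beta\mathcal H$ with entrywise error $O(\eta)$.

Let $\Pi_i$ be the orthogonal projection onto $\hat g_i^\perp$. By Lemma \ref{rank} and interlacing, $\Pi_1\hat{\mathcal H}\Pi_2$ has $r$ singular values of at least $\beta2^{-k^3-1}$. By the Cauchy--Binet formula it has an $r\times r$ minor of modulus at least $2^{-O(k^4)}$, which is found by enumeration. Take the corresponding columns of $\Pi_1$ and $\Pi_2$, and multiply the latter by the inverse of that submatrix. This gives rational $k'\times r$ matrices $\mathbf A_1,\mathbf A_2$, with entries of modulus at most $m^{o(1)}$, such that
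$$\hat g_1^T\mathbf A_1=0,\qquad \hat g_2^T\mathbf A_2=0,\qquad \mathbf A_1^T\hat{\mathcal H}\mathbf A_2=I .$$
Choose $\sigma=m^{-o(1)}\le1$ so that all entries of $\sigma\mathbf A_1x$ and $\sigma\mathbf A_2y$ have modulus at most $1/2$. Put
$$\xi(x)=\eta(\one+\sigma\mathbf A_1x),\qquad\zeta(y)=\eta(\one+\sigma\mathbf A_2y),$$
rounded to multiples of $\eta^3$. Taylor's formula and Lemma \ref{light} give
$$\Phi(\xi,\zeta)=\Phi(\xi,\eta\one)+\Phi(\eta\one,\zeta)-\Phi(\eta\one,\eta\one)+\eta^2\sigma^2\langle x,y\rangle+O(k^3\eta^3).$$
The error term is $o(\eta^2\sigma^2)$.

Since $\hat g_1^T\mathbf A_1=0$, all values $\Phi(\xi(x),\eta\one)$ lie in an interval of length $O(k^2\eta^2)$. Compute them, and divide the vectors $x$ into $O(k^2/\sigma^2)=m^{o(1)}$ groups. In each group this value is within $\eta^2\sigma^2/20$ of a known number. Do the same for the vectors $y$, and build one tree for each pair of nonempty groups. In such a tree $F^*\le1$, and $F^*$ equals a known number plus $\eta^2\sigma^2\min\langle x,y\rangle$, up to an error of $\eta^2\sigma^2/8$. With
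$$\eps=\eta^2\sigma^2/8=m^{-2-o(1)},$$
the cost of any $(1+\eps)$-optimal path therefore determines the integer $\min\langle x,y\rangle$.

\emph{The running time.} Each tree has at most $1/\eta\le\eps^{-1/\gamma}$ vertices. Add leaves of weight zero, which do not change $F^*$, until it has $n=\lceil\eps^{-1/\gamma}\rceil$ vertices. All data have $O(\log n)$ bits. The assumed algorithm then solves Orthogonal Vectors in time
$$m^{o(1)}\big(n^{\gamma-\delta}+n\big)=m^{2-2\delta/\gamma+o(1)}+m^{2/\gamma+o(1)}$$
for every $c_0$. This contradicts the conjecture.
\end{proof}

\section{Summary and conclusion}
The stochastic queue core problem on a tree has been treated with the exact delay of the moving server. For each fixed $\beta\in(0,1)$, a $(1+\eps)$-optimal core is found in $\tO(n+\min\{n^2,1/\eps\})$ time. Relative error $1/n$ is thus available in near-linear time. For $\beta<1/3$, which includes the value $0.1$ used in the examples of \cite{ZF17}, the Orthogonal Vectors Conjecture rules out any polynomial improvement at any accuracy $n^{-\gamma}$. The constants in the proofs are large, and no computational claims are made. For the queue $l$-core, the bounds match when $\eps=n^{-o(1)}$ and when $\eps=n^{-\gamma}$ with $\gamma\ge2$. Its exact exponent between these ranges remains open.

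\begin{thebibliography}{99}\small
\bibitem{ALST97} S. Alstrup, P.W. Lauridsen, P. Sommerlund, M. Thorup, Finding cores of limited length, Proc. WADS 1997, LNCS 1272, 45--54.
\bibitem{BCLSS02} R.I. Becker, Y.I. Chang, I. Lari, A. Scozzari, G. Storchi, Finding the $l$-core of a tree, Discrete Appl. Math. 118 (2002) 25--42.
\bibitem{BLC85} O. Berman, R.C. Larson, S.S. Chiu, Optimal server location on a network operating as an $M/G/1$ queue, Oper. Res. 33 (1985) 746--771.
\bibitem{BG04} H.-J. Bungartz, M. Griebel, Sparse grids, Acta Numerica 13 (2004) 147--269.
\bibitem{CBL85} S.S. Chiu, O. Berman, R.C. Larson, Locating a mobile server queueing facility on a tree network, Management Sci. 31 (1985) 764--772.
\bibitem{CH78} E.G. Coffman, M. Hofri, A class of FIFO queues arising in computer systems, Oper. Res. 26 (1978) 864--880.
\bibitem{FZ25} J. Fathali, M. Zaferanieh, Stochastic queue core problem with an efficient length on a tree network, Kybernetika 61 (2025) 185--201.
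\bibitem{GTH85} W.K. Grassmann, M.I. Taksar, D.P. Heyman, Regenerative analysis and steady state distributions for Markov chains, Oper. Res. 33 (1985) 1107--1116.
\bibitem{M68} K.T. Marshall, Some inequalities in queuing, Oper. Res. 16 (1968) 651--665.
\bibitem{MS80} C.A. Morgan, P.J. Slater, A linear algorithm for a core of a tree, J. Algorithms 1 (1980) 247--258.
\bibitem{MFSM19} M. Moshtagh, J. Fathali, J.M. Smith, N. Mahdavi-Amiri, Finding an optimal core on a tree network with $M/G/c/c$ state-dependent queues, Math. Methods Oper. Res. 89 (2019) 115--142.
\bibitem{N89} M.F. Neuts, Structured Stochastic Matrices of $M/G/1$ Type and Their Applications, Marcel Dekker, 1989.
\bibitem{S63} S.A. Smolyak, Quadrature and interpolation formulas for tensor products of certain classes of functions, Soviet Math. Dokl. 4 (1963) 240--243.
\bibitem{W05} R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, Theoret. Comput. Sci. 348 (2005) 357--365.
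\bibitem{W18} R. Williams, On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity, Proc. SODA 2018; arXiv:1709.05282.
\bibitem{ZF17} M. Zaferanieh, J. Fathali, The stochastic queue core problem on a tree, arXiv:1701.01812 (2017).
\end{thebibliography}

\end{document}
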